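# The Price of Random Access for Status Updates Over Unreliable Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set of $M$ nodes reports status to a sink over a slotted collision channel. A packet that node $i$ sends alone is decoded with probability $p_i$, independently across slots. Kaul and Yates showed that, when all nodes need the same age of information (AoI), slotted ALOHA is worse than a round-robin scheduler by a factor of about $2e$, provided that $M\gg(p_{\max}/p_{\min})^2$. We strengthen this comparison in three ways. First, their scheduler exactly minimizes the largest node AoI among all causal policies. Second, the ALOHA factor is always below $2e$, and its distance from $2e$ is of exact order $1/N$, where $N=(\sum_i p_i^{-1})^2/\sum_i p_i^{-2}$.

Third, we bound the best factor attainable when each node hears only the acknowledgments of its own packets. As $N\to\infty$ it lies between $1+\varepsilon/32$ and $\min\{1+\varepsilon,\,1.88\}$, where $1-\varepsilon$ is the harmonic mean of the $p_i$. The upper bound is reached in the long run by nodes that know the decoding probabilities but have no identifiers or common slot counter. The lower bound holds even with these aids. In large networks, therefore, private acknowledgments can match scheduling if and only if channel losses vanish.

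## I. Introduction

Monitoring systems often collect measurements from many inexpensive sensors over one wireless channel. A schedule keeps the measurements fresh, but it requires the sensors to follow each other's progress. Random access removes that requirement and accepts some staleness in return. This paper asks how much staleness must be accepted when the links are lossy and unequal.

We measure staleness by the age of information (AoI), the long-run average age of the sink's latest sample from a node. Kaul and Yates [1] compared two schemes that give all nodes the same AoI. In *scheduled access with feedback* (SF), the nodes are served in cyclic order, each until it succeeds. In *ALOHA*, each node transmits in each slot with a fixed, optimized probability. With $L=\ln(\Delta_{\rm ALOHA}/\Delta_{\rm SF})$ and $\rho=p_{\max}/p_{\min}$, their main theorem is

$$|L-\ln(2e)|\le \frac{1+2\rho^2}{M-1}+\frac{\rho^2}{(M-1)^2}. \tag{1}$$

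This leaves three questions. Is SF the right benchmark? What is the factor when the links are very unequal? And, since SF uses feedback while ALOHA does not, how much of the factor survives when a node learns the fate of its own packets?

Section II reviews earlier work and Section III gives the model. Section IV shows that SF minimizes the largest node AoI in every network (Lemma 1). Section V replaces (1) by bounds that are sharp for each $M$ and do not involve $\rho$ (Theorem 1). Section VI treats all protocols that use only private acknowledgments. In networks of large effective size $N$ they can bring the factor below $1.88$, but they cannot bring it to $1$ unless losses vanish (Theorem 2). Section VII concludes, and the proofs are in the appendices.

## II. Related Work

Kadota et al. [2] proved that serving the oldest node is optimal when links and weights are identical, and gave approximation guarantees otherwise. For unequal links, Srivastava, Sinha and Jagannathan [3] proved that this rule, which is SF, minimizes the time average of the largest *instantaneous* age. Lemma 1 concerns the largest *average* age, which is the quantity compared in [1]. Like [3], we use an explicit potential function, but ours has pairwise terms where theirs is linear.

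Several protocols improve on the factor $2e$. For identical error-free links, where scheduling gives AoI about $M/2$, feedback-free backoff gives $2.156M$ [4]. Threshold ALOHA, which uses private acknowledgments, gives $1.4169M$ [5], and age-based thinning with collision feedback gives $eM/2$ [6]. The corresponding factors are $4.31$, $2.83$ and $e$. On error-free links, nodes can even settle into a collision-free schedule, using private acknowledgments [7], [8] or broadcast feedback [9], which gives the factor $1$. Theorem 2(a) shows that the private-acknowledgment version of this conclusion fails on lossy links.

For a common decoding probability $p$, the lower bounds collected in [4] include $M/(2p)$ with perfect feedback and $(2-p)M/(2p)$ with none. Evenly spaced cyclic schedules are designed to approach the latter [10], [11]. Our bound $1+\varepsilon$ adapts such schedules, and our bound $1.88$ goes below the no-feedback limit when $p<0.12$. We know of no earlier lower bound that separates all private-acknowledgment protocols from scheduling by a constant factor.

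Three further ideas are borrowed. Splicing two executions of a protocol is the cut-and-paste method of communication complexity [12]. Letting about $1/x$ nodes share a slot when a fraction $x$ is active goes back to the urn scheme [13]. Keeping a slot after succeeding in it is the reservation rule used in [7], [8].

## III. Network Model

There are $M\ge2$ nodes, with decoding probabilities $p_i\in(0,1]$. The channel variables $\xi_i(t)$, $t=1,2,\dots$, are independent and Bernoulli$(p_i)$. Node $i$ *updates* the sink in slot $t$ if it is the only transmitter and $\xi_i(t)=1$. Each packet carries a fresh sample. A *policy* chooses the transmitters of slot $t$ using the channel variables of earlier slots and an independent random seed.

Let $h_i(t)$ be the time since the last update of node $i$, measured at the end of slot $t$, with $h_i(0)=0$. Put $z_i(t)=h_i(t-1)+1$. Then $h_i(t)=0$ if node $i$ updates in slot $t$, and $h_i(t)=z_i(t)$ otherwise. As in [1], age grows continuously and drops to one slot at an update, so its mean over slot $t$ is $z_i(t)+\frac12$. We define

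$$\Delta_i=\frac12+\limsup_{T\to\infty}\frac1T\sum_{t=1}^T \mathrm E\,z_i(t),\qquad \Delta=\max_i\Delta_i .$$

Thus $\Delta$ is the AoI guaranteed to every node. Under symmetric updating it is the common AoI.

We write $a_i=1/p_i$ and

$$S=\sum_i a_i,\qquad w_i=\frac{a_i}{S},\qquad N=\frac1{\sum_i w_i^2},\qquad \varepsilon=1-\frac MS .$$

Under SF, $S$ is the mean cycle length, $w_i$ is the share of slots used by node $i$, and $\varepsilon$ is the fraction of slots lost to decoding errors. We call $N$ the *effective size* of the network. It satisfies

$$1<N\le M\le S,\qquad a_{\max}\le \frac S{\sqrt N},\qquad \frac1N\le\frac{(1+\rho)^2}{4\rho M}\le\frac\rho M. \tag{2}$$

The bound on $1/N$ is Kantorovich's inequality. It follows by summing $(a_i-a_{\min})(a_{\max}-a_i)\ge0$ and applying the AM–GM inequality.

## IV. Optimal Scheduled Access

By [1, Eqs. (16), (17)], SF gives every node the AoI

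$$\Delta_{\rm SF}=\frac12\Big(1+S+\frac SN\Big). \tag{3}$$

**Lemma 1.** *In every network, every policy satisfies $\sum_i w_i\Delta_i\ge\Delta_{\rm SF}$. Hence SF minimizes $\Delta$ over all policies.*

The proof is in Appendix A. The lemma is exact for every $M$, so each ratio to $\Delta_{\rm SF}$ below is a ratio to the true optimum.

## V. Slotted ALOHA Versus Optimal Scheduling

Symmetric ALOHA uses the attempt probabilities $\beta/(\beta+p_i)$. By [1, Eqs. (20), (23)], the best $\beta$ gives

$$\Delta_{\rm ALOHA}=\frac12+\min_{\beta>0}\frac1\beta\prod_i(1+\beta a_i). \tag{4}$$

For real $x>1$ let $e_x=(x/(x-1))^{x-1}$, so that $1<e_x<e$.

**Theorem 1.** *In every network,*

$$\frac{1+2Ne_N}{N+2}\le\frac{\Delta_{\rm ALOHA}}{\Delta_{\rm SF}}<\frac{2Me_M}{M+1}. \tag{5}$$

*For each $M$, the lower bound is attained when all $p_i=1$, and the upper bound is approached when all $p_i=p\to0$. Moreover,*

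$$\frac1N<\ln(2e)-L\le\frac5{2N}, \tag{6}$$

*and, with an absolute implied constant,*

$$L=\ln(2e)-\frac3{2N}-\Big(1-\frac1{2e}\Big)\frac1S+O(N^{-3/2}). \tag{7}$$

The proof is in Appendix B.

### A. Observations

By (2) and (6), $0<\ln(2e)-L\le5\rho/(2M)$. This implies (1), fixes the sign of the error, and reduces $\rho^2$ to $\rho$. By (6), the ratio tends to $2e$ if and only if $N\to\infty$. For example, $p_i=1/i$ gives $N>3M/4$, so the ratio converges although the right side of (1) diverges.

The experiment in [1] has $M=1000$ and $\rho\le9$. There (1) places the ratio between $4.61$ and $6.41$, whereas (2) and (6) place it between $5.398$ and $5.432$.

## VI. Random Access With Private Acknowledgments

In a *private-ACK policy*, the decision of node $i$ in slot $t$ is a function of $i$, $t$, the seed, and the times of its own earlier updates. A node does not sense the channel or hear the acknowledgments of others. It is not told whether a failure was a collision or a decoding error. Identifiers, a common clock, shared randomness and unlimited memory are all allowed.

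Such a policy is *anonymous* if all nodes run one program whose only inputs are the list of decoding probabilities and the node's own decoding probability, acknowledgments, coins and slot counter. The nodes may be switched on in arbitrary fixed slots that are unknown to the program.

### A. A Lower Bound

Fix a time $t_0$, and condition on the seed and on the channel variables through slot $t_0$. Consider the window formed by the next $n$ slots. Call a slot *useful* if it has a lone transmitter that has not updated earlier in the window. Let $C$ be the conditional mean number of collision slots in the window, and $U$ that of slots that are not useful. Let $x_i$ be the conditional probability that node $i$ updates in the window. Put $\theta_i=(1-p_i)/(2-p_i)$.

**Lemma 2.** *For every private-ACK policy and every set $I$ of nodes,*

$$12C+U\ge\sum_{i\in I}a_i\big[\theta_i-(1-x_i)\big].$$

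Informally, a node that is almost sure to update within the window needs a random number of slots. The other nodes can adapt to that number only by learning about it through collisions. Averaging over windows gives a bound on AoI.

**Lemma 3.** *In every network, every private-ACK policy satisfies*

$$\sum_iw_i\Delta_i\ge\frac S2\Big(1+\frac\varepsilon{32}\Big).$$

Both lemmas are proved in Appendix C. For identical links, the left side is the usual network-average AoI.

### B. Achievable Age

A *frame protocol* is a private-ACK policy for labelled nodes that agree on frames of $F$ slots. A node's decisions depend only on its label, the position in the frame, and its own acknowledgments and fresh coins in that frame. Each node must have a positive probability of updating in a frame.

For $0<x\le1$ let $f(x)=kx(1-x)^{k-1}$, where $k=\lfloor1/x\rfloor$ and $0^0=1$. Define

$$c_0=\int_0^1\frac{dx}{f(x)} .$$

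**Lemma 4.** *We have $c_0<1.88$. For each $\eta>0$ there is an $N_0$ such that every network with $N\ge N_0$ has a frame protocol with $\Delta\le\frac S2(\min\{1+\varepsilon,c_0\}+\eta)$.*

In the protocol that gives $c_0$, each node first tries in slots of its own. Nodes that have not yet succeeded then contend in groups, which grow as such nodes become rarer.

**Lemma 5.** *For every frame protocol there is an anonymous policy whose $\Delta$ is no larger, whatever the switch-on times.*

These lemmas are proved in Appendices D and E.

### C. Comparison With Scheduling

By (2) and (3), $\frac S2\le\Delta_{\rm SF}\le\frac S2(1+\frac2N)$. Lemmas 3–5 therefore give the following.

**Theorem 2.** *(a) In every network, every private-ACK policy satisfies*

$$\frac{\Delta}{\Delta_{\rm SF}}\ge\frac{1+\varepsilon/32}{1+2/N}.$$

*(b) For each $\eta>0$ there is an $N_0$, depending only on $\eta$, such that every network with $N\ge N_0$ has an anonymous private-ACK policy with*

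$$\frac{\Delta}{\Delta_{\rm SF}}\le\min\{1+\varepsilon,\,c_0\}+\eta,\qquad c_0<1.88 .$$

*In particular, along any sequence of networks with $N\to\infty$, the best private-ACK ratio tends to $1$ if and only if $\varepsilon\to0$.*

Labelled nodes can run SF if they all hear one success bit per slot. The gap in part (a) is thus caused entirely by keeping that bit private. Part (b) concerns long-run averages. We have not optimized $N_0$ or the time that the nodes take to organize themselves.

## VII. Conclusions

SF is exactly optimal when all nodes need the same AoI. ALOHA loses a factor below $2e$, and the distance from $2e$ is governed by the effective size $N$. For large $N$, private acknowledgments reduce the factor to less than $1.88$, and its limiting excess over $1$ has the same order as the loss fraction $\varepsilon$. The constants in Theorem 2 do not match, and the exact limiting factor for $\varepsilon>0$ remains open.

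## Appendix A: Proof of Lemma 1

We may assume that all $\Delta_i$ are finite. Since $h_i(T)^2/2\le\sum_{t\le T}z_i(t)$, we then have

$$\mathrm E\,h_i(T)=O(\sqrt T). \tag{8}$$

Define

$$\Phi(h)=\sum_{j\le k}a_ja_k\min(h_j,h_k).$$

Adding one to every coordinate raises $\Phi$ by $\sum_{j\le k}a_ja_k=(S^2+S^2/N)/2$. Resetting coordinate $i$ of a vector $z$ to zero lowers $\Phi$ by $a_i\sum_ja_j\min(z_i,z_j)$.

If node $i$ is the lone transmitter, this reset has conditional probability $1/a_i$, so the expected decrease is at most $\sum_ja_jz_j$. If there is no lone transmitter, nothing is reset. Hence

$$\mathrm E\,\Phi(h(t))-\mathrm E\,\Phi(h(t-1))\ge\frac{S^2+S^2/N}{2}-\sum_ja_j\mathrm E\,z_j(t).$$

Sum over $t\le T$ and divide by $ST$. By (8), $\mathrm E\,\Phi(h(T))=o(T)$. It follows that $\sum_jw_j(\Delta_j-\frac12)\ge(S+S/N)/2$, which is the claim. ∎

## Appendix B: Proof of Theorem 1

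Let $\sigma=1/N$ and $G=\min_{b>0}b^{-1}\prod_i(1+bw_i)$. By (3) and (4),

$$e^L=\frac{1+2SG}{1+S(1+\sigma)}. \tag{9}$$

The function $w\mapsto w^{-1}\ln(1+bw)=\int_0^b(1+uw)^{-1}du$ is convex. Jensen's inequality with weights $w_i$ gives the first inequality below, and AM–GM gives the second:

$$(1+b/N)^N\le\prod_i(1+bw_i)\le(1+b/M)^M .$$

Since $\min_b b^{-1}(1+b/x)^x=e_x$, we obtain $e_N\le G\le e_M$.

In particular $2G>1+\sigma$, so (9) increases strictly with $S$ when $G$ and $\sigma$ are held fixed. As $S\ge N$,

$$\frac{1+2NG}{N+2}\le e^L<\frac{2G}{1+\sigma}. \tag{10}$$

Together with $\sigma\ge1/M$, this proves (5). If all $p_i=p$, then $N=M$, $G=e_M$ and $S=M/p$, which gives both sharpness claims.

For $0<w\le1$,

$$\frac{w-\ln(1+w)}{w^2}=\int_0^1\frac{u\,du}{1+uw}\ge1-\ln2 .$$

Taking $b=1$ therefore gives $\ln G\le1-(1-\ln2)\sigma$. Also $\ln(1+\sigma)\ge\sigma\ln2$. So (10) yields $L<\ln(2e)-\sigma$.

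In the other direction,

$$\ln G\ge\ln e_N=1-\sum_{k\ge1}\frac{\sigma^k}{k(k+1)}\ge1-\frac\sigma2-\frac{\sigma^2}2. \tag{11}$$

By (10), $e^L\ge2G/(1+2\sigma)$. Differentiation shows that $\ln(1+2\sigma)\le2\sigma-\sigma^2/2$ on $[0,1]$. Thus $L\ge\ln(2e)-5\sigma/2$, which proves (6).

Finally, $b=1$ gives $\ln G\le1-\sigma/2+\frac13\sum_iw_i^3$, and $\sum_iw_i^3\le\sigma^{3/2}$. With (11), this shows $\ln G=1-\sigma/2+O(\sigma^{3/2})$. Write (9) as

$$L=\ln(2G)+\ln\Big(1+\frac1{2SG}\Big)-\ln\Big(1+\sigma+\frac1S\Big).$$

Expanding, with $1/S\le\sigma$, gives (7). ∎

## Appendix C: Proofs of Lemmas 2 and 3

### Proof of Lemma 2

Starting from the fixed past, run the window twice, with independent channel arrays $\xi^1$ and $\xi^2$. Let $o^r_t$ be the transmitter of slot $t$ in run $r$ if that slot is useful, and let $o^r_t=0$ otherwise. Let $\mathcal F_s$ be generated by both arrays through slot $s$. The transmitters of slot $s$ are $\mathcal F_{s-1}$-measurable.

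The first update of node $i$ in run 1 occurs at $t$ exactly when $o^1_t=i$ and $\xi^1_i(t)=1$. Therefore

$$\mathrm E\,\#\{t:o^1_t=i\}=a_ix_i,\qquad \mathrm E\big[\#\{t>s:o^1_t=i\}\mid\mathcal F_s\big]\le a_i. \tag{12}$$

*Step 1: the runs must disagree.* Consider the events

$$\{o^1_t=o^2_t=i,\ \ \xi^1_i(t)+\xi^2_i(t)\ge1\}.$$

They are disjoint over $t$, and each implies that node $i$ updates in at least one run. Hence

$$p_i(2-p_i)\,\mathrm E\,\#\{t:o^1_t=o^2_t=i\}\le1-(1-x_i)^2 .$$

Let $m_i=\mathrm E\,\#\{t:o^1_t=i,\ o^2_t\ne i\}$. Subtracting from (12) gives

$$m_i\ge a_i\frac{x_i(x_i-p_i)}{2-p_i}\ge a_i\big[\theta_i-(1-x_i)\big].$$

The last step uses $x(x-p)=(1-p)-(2-p)(1-x)+(1-x)^2$.

Let $D$ be the mean number of slots in which $o^1_t$ and $o^2_t$ are nonzero and different. All $m_i$ are nonnegative, and $\sum_im_i\le U+D$. It remains to prove $D\le12C$.

*Step 2: disagreement requires collisions.* Fix a set $A$ of nodes. Form run 3 by giving the nodes in $A$ their channel variables from $\xi^1$, and the other nodes theirs from $\xi^2$. Run 3 has the same law as run 1.

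Say that $j\in A$ *splits* at the first slot in which it updates in exactly one of runs 1 and 3. Acknowledgments are private, so $j$ acts identically in these two runs up to and including that slot. For nodes outside $A$, define splitting in the same way using runs 2 and 3.

Suppose that $o^1_t=j\in A$ and that $j$ split at some $s<t$. In run 1, node $j$ has no update in the window before $t$, so its update at $s$ was in run 3. It transmitted at $s$ in both runs, and $\xi^1_j(s)=1$. Thus the following event occurred:

$$B_{j,s}=\{\text{slot }s\text{ is a collision in run 1, and }j\text{ is its lone transmitter in run 3}\}.$$

This event belongs to $\mathcal F_{s-1}$. By (12), the mean number of such slots $t$ is at most

$$\sum_{j\in A}\sum_s\mathrm E\Big[\mathbf 1_{B_{j,s}}\,\xi^1_j(s)\,\#\{t>s:o^1_t=j\}\Big]\le\sum_{j\in A}\sum_s\mathrm P(B_{j,s})\,p_ja_j\le C.$$

The last inequality holds because, for fixed $s$, the events $B_{j,s}$ are disjoint and each implies a collision in run 1. By symmetry, $C$ also bounds the mean number of slots $t$ in which $o^2_t$ is a node outside $A$ that split before $t$.

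Now take a slot in which $o^1_t$ is a node in $A$ and $o^2_t$ is a node outside $A$. Either one of these two nodes split earlier, or both transmit in run 3 and collide. The mean number of such slots is therefore at most $3C$.

Average over a uniformly random set $A$, independent of the arrays. For any two distinct nodes, the first lies in $A$ and the second outside $A$ with probability $1/4$. Hence $D/4\le3C$. ∎

### Proof of Lemma 3

The claim is $\sum_iw_i\Delta_i\ge S/2+(S-M)/64$. For $S<64$ it follows from Lemma 1, because $\Delta_{\rm SF}\ge S/2+1$. Assume that $S\ge64$ and that all $\Delta_i$ are finite. Set

$$n=\lfloor S/2\rfloor,\qquad H=\lfloor0.58S\rfloor,$$

so that $H+n\ge1.08S-2\ge1.04S$.

Fix a horizon $T$. Let $\langle g(Z)\rangle_i$ be the expected sum of $g(Z)$ over the lengths $Z$ of the inter-update intervals of node $i$ completed by time $T$. The first interval starts at time $0$. An update in slot $t$ closes an interval of length $z_i(t)$, so

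$$a_i\langle g(Z)\rangle_i=\mathrm E\sum_{t\le T}\mathbf 1\{i\text{ is the lone transmitter at }t\}\,g(z_i(t)). \tag{13}$$

In particular, the mean number of idle or collision slots is $W=T-\sum_ia_i\langle1\rangle_i$. An interval of length $Z$ contributes $Z(Z+1)/2$ to $\sum_tz_i(t)$. Together with (8), this gives

$$\langle Z\rangle_i=T-o(T),\qquad\langle Z^2\rangle_i\le2(\Delta_i-1)T+o(T). \tag{14}$$

Apply Lemma 2 with $I=\{i:h_i(t_0)\ge H\}$ and take expectations:

$$\sum_ia_i\Big[\theta_i\,\mathrm P\big(h_i(t_0)\ge H\big)-\mathrm P\big(h_i(t_0+n)\ge H+n\big)\Big]\le\mathrm E[12C+U].$$

Sum this over $0\le t_0\le T-n$, using three counts.

- An interval of length $Z$ contains $(Z-H)^+$ times at which $h_i\ge H$, and similarly for $H+n$. Boundary terms are $o(T)$ by (8).
- An idle or collision slot contributes at most $13n\le6.5S$ to the right side.
- A slot $t$ with lone transmitter $i$ fails to be useful only when $t-n\le t_0<t-z_i(t)$. This happens in at most $(n-z_i(t))^+$ windows.

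With (13), we obtain

$$\sum_ia_i\langle g_i(Z)\rangle_i\le6.5\,SW+o(T), \tag{15}$$

where $g_i(Z)=\theta_i(Z-H)^+-(Z-H-n)^+-(n-Z)^+$.

We claim that, for all $Z\ge0$,

$$g_i(Z)\ge0.41\,\theta_iZ-6.5\,(Z-S)^2/S. \tag{16}$$

Write $Z=S(1+u)$. Since $(Z-H)^+\ge S(u+0.42)$, it suffices to show

$$\theta_i(0.01+0.59u)+6.5u^2\ge(u-0.04)^++(-u-0.5)^+ .$$

For $u\ge0$, the right side is at most $6.25u^2$. For $u<0$, it is at most $u^2/2$, and $\theta_i\le\frac12$ gives

$$6u^2+0.59\,\theta_iu\ge-(0.59\,\theta_i)^2/24\ge-0.01\,\theta_i .$$

This proves (16).

Insert (16) and the formula for $W$ into (15). The terms in $\langle1\rangle_i$ cancel. Divide by $T$, let $T\to\infty$, and use (14):

$$\sum_ia_i\Big[0.41\,\theta_i+13-\frac{13(\Delta_i-1)}S\Big]\le6.5\,S .$$

Finally, $a_i\theta_i\ge(a_i-1)/2$, so

$$\sum_iw_i\Delta_i\ge1+\frac S2+\frac{0.41}{26}(S-M)\ge\frac S2+\frac{S-M}{64}.\qquad∎$$

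## Appendix D: Proof of Lemma 4

### The value of $c_0$

The function $f$ increases on each interval $(\frac1{k+1},\frac1k]$, and the pieces agree at their endpoints. Since $f(1/k)=(1-1/k)^{k-1}\ge1/e$, it is nondecreasing and at least $1/e$ throughout.

The integral of $1/f$ over the $k$th interval is $\ln2$ for $k=1$. For $k\ge2$, partial fractions give

$$\frac1k\left[\ln\frac k{k-1}+\sum_{j=1}^{k-2}\frac1j\left(\Big(\frac k{k-1}\Big)^j-\Big(\frac{k+1}k\Big)^j\right)\right].$$

For $k=1,\dots,6$ these integrals are at most $0.69315$, $0.34658$, $0.19072$, $0.11967$, $0.08189$ and $0.05951$. The rest of the integral is at most $e/7<0.38833$. The total is below $1.88$.

### A protocol with factor $c_0$

Fix $\delta\in(0,\frac12)$. Round each $a_i$ up to the nearest power $\hat a$ of $1+\delta$, and put nodes with equal $\hat a$ in one class. Node $i$ *accepts* each acknowledgment independently with probability $a_i/\hat a$. A lone transmission thus leads to acceptance with probability $1/\hat a$. A node is *active* from the start of a frame until its first acceptance in that frame.

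Consider one class, and call $b=\lceil\delta\hat a\rceil$ consecutive slots a *block*. A node that has a block to itself reaches acceptance with probability

$$s=1-(1-1/\hat a)^b\ge\frac b{\hat a}\Big(1-\frac{b-1}{2\hat a}\Big)\ge\frac b{\hat a}\Big(1-\frac\delta2\Big)\ge\frac\delta2 .$$

Starting from $y_0=1$, define

$$k_\ell=\lfloor1/y_{\ell-1}\rfloor,\qquad y_\ell=y_{\ell-1}-s\,y_{\ell-1}(1-y_{\ell-1})^{k_\ell-1}.$$

Stop at the first index $R$ with $y_R\le\delta$. We have $k_\ell\le1/\delta$ and $y_\ell\le(1-\frac\delta{2e})y_{\ell-1}$. Hence $R$ and $k_1\cdots k_R$ are bounded in terms of $\delta$ alone.

Divide the class into *teams* of $k_1\cdots k_R$ nodes, leaving fewer than that many nodes over. Arrange each team as a $k_1\times\dots\times k_R$ grid, and give it a contiguous segment of the frame consisting of $R$ rounds. In round $\ell$, each grid line in direction $\ell$ has its own block. The nodes of that line transmit in every slot of the block for as long as they are active.

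We show by induction that each node is active after round $\ell$ with probability $y_\ell$. After round $\ell-1$, the status of a node depends only on the coins and channel variables of the team members that share its coordinates $\ell,\dots,R$. For the nodes on a line in direction $\ell$, these sets of members are disjoint, so their statuses are independent. A node becomes inactive in round $\ell$ exactly when it is the only active node of its line and reaches acceptance in the block. This has probability $s\,y_{\ell-1}(1-y_{\ell-1})^{k_\ell-1}$, as required.

Because $f$ is nondecreasing, the number of slots per team member is

$$b\sum_{\ell=1}^R\frac1{k_\ell}=\frac bs\sum_{\ell=1}^R\frac{y_{\ell-1}-y_\ell}{f(y_{\ell-1})}\le\frac bs\,c_0\le\frac{c_0\,\hat a}{1-\delta/2}.$$

Give each leftover node a private segment of $\lceil\hat a\ln(1/\delta)\rceil$ slots. The class values are distinct terms of a geometric progression, so these segments take $O_\delta(a_{\max})$ slots in total. Therefore

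$$F\le\frac{1+\delta}{1-\delta/2}\,c_0S+O_\delta(a_{\max}).$$

Every segment has length $O_\delta(a_{\max})$. Each node updates during its segment with probability at least $1-\delta$, independently across frames. The time since the end of its latest segment averages at most $F/2$. The number of consecutive most recent segments without an update has mean at most $\delta/(1-\delta)$. Using (2),

$$\Delta\le F\Big(\frac12+\frac\delta{1-\delta}\Big)+O_\delta(a_{\max})\le\frac S2\Big(c_0+O(\delta)+O_\delta(N^{-1/2})\Big).$$

Choose $\delta$ small, and then $N_0$ large.

### A protocol with factor $1+\varepsilon$

Here we use an evenly spaced cyclic schedule. Let $K=S^{1/3}$, $\nu_i=\lceil K(a_i-\frac12)\rceil$ and $F=\sum_i\nu_i$, so that $F\le K(S-M/2)+M$. If the $\nu_i$ take $J$ distinct values, then $J^2\le2F$.

For each value $\nu$, taken by $m$ nodes say, mark the points $\ell/(\nu m)$, $\ell=0,1,\dots$, and assign them cyclically to those nodes. Sort all marks, breaking ties by $\nu$, and give slot $t$ to the owner of the $t$th mark. This schedule has period $F$. The marks of node $i$ are $1/\nu_i$ apart, and a closed interval of length $x$ contains at most $Fx+J$ marks.

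The inter-update times of node $i$ are thus bounded by independent copies of $FY/\nu_i+J$, where $Y$ is geometric with $\mathrm EY=a_i$ and $\mathrm EY^2=2a_i^2-a_i$. Its updates occur at rate $\nu_i/(Fa_i)$. Summing $Z^2/2$ over intervals with Wald's identity gives

$$\Delta_i-1\le\frac{\nu_i}{2Fa_i}\,\mathrm E\Big(\frac{FY}{\nu_i}+J\Big)^2=\frac{F(a_i-\frac12)}{\nu_i}+J+\frac{J^2\nu_i}{2Fa_i}\le\frac FK+J+K+1 .$$

Hence $\Delta\le S-M/2+O(S^{2/3})=\frac S2\big(1+\varepsilon+O(S^{-1/3})\big)$. Since $S\ge N$, the better of the two protocols proves the lemma. ∎

## Appendix E: Proof of Lemma 5

Let the frame protocol have frame length $F$ and largest node AoI $\Delta^\circ$. Constants in this proof may depend on the network, the protocol and the switch-on times.

By its own counter, each node runs epochs $m=1,2,\dots$. Epoch $m$ has four stages of $3m$ slots each, followed by a data period of $m^3$ slots. To *search* a set of slots, a node transmits in each of them with probability $1/M$ until it is acknowledged. It does so only during the middle third of the stage. To *hold* a residue class, it transmits in every slot of that class. The stages are as follows.

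1. Each node searches all slots. It holds the class modulo $M+1$ of its acknowledged slot until the end of stage 2.
2. Each node searches the slots outside its own class. It names the class of the slot acknowledged in this search $0$, which fixes its numbering of all classes modulo $M+1$.
3. Each node searches the classes $j\in\{1,\dots,M\}$ for which $p_j$ equals its own decoding probability. It takes the class of its acknowledged slot as its label, and holds that class until the stage ends.
4. The node labelled $1$ holds all classes modulo $F$ except one, which marks the frame starts. Every other node searches all slots, and takes the class of its acknowledged slot as the frame starts.

In the data period, each node runs the frame protocol on the complete frames. A node whose search fails stays silent for the rest of the epoch.

Let $m$ exceed the largest difference between switch-on times. Whenever one node is searching, all nodes are then in the same stage. No node can be acknowledged in a class that another node holds. So, if all searches succeed, stage 1 leaves exactly one class free and stage 2 gives all nodes the same numbering. Stage 3 then assigns distinct labels with the correct decoding probabilities, and stage 4 aligns the frames. Call such an epoch *good*.

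Provided that the earlier stages succeeded, a searching node always has an unheld class available. It meets an unheld slot of its search set within every $\max(M+1,F)$ slots. There it succeeds with conditional probability at least

$$\frac{p_{\min}}M\Big(1-\frac1M\Big)^{M-1}\ge\frac{p_{\min}}{eM}.$$

Thus epoch $m$ fails to be good with probability $O(e^{-cm})$ for some $c>0$. Ages in epoch $m$ are $O(m^4)$, so all such epochs together add a finite amount to the expected cumulative age.

In a good epoch, the nodes jointly run the frame protocol for all but $O(1)$ slots of the data period. Each of these frames updates a given node with probability bounded away from zero, independently of the past. It follows that the expected age at the end of an epoch is $O(1)$. The $O(m)$ slots outside the joint run therefore contribute $O(m^2)$ to the expected cumulative age.

Within the joint run, the age exceeds that of a freshly started frame protocol only until the first update, and by at most the initial age. This adds $O(m)$ in expectation. Whichever label a node receives, its expected cumulative age in epoch $m$ is thus at most $m^3(\Delta^\circ+o(1))$.

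Epoch $m$ has length $m^3+12m$, which is a vanishing fraction of the elapsed time. Hence $\Delta_i\le\Delta^\circ$ for every node $i$. ∎
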